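# On the Necessity of Feature Subsampling: A Sharp Threshold for Random Forests with Many Weak Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random forest chooses each split from $M$ randomly drawn variables, and bagging is the case in which all $N$ variables are tried. We determine the effect of $M$ when the boolean inputs are conditionally independent given the class and the relevant ones are too weak to be singled out. The trees have limited depth and are grown greedily on bootstrap samples. We find an explicit exponent such that the error of the forest goes to $0$ when the exponent is positive and to $1/2$ when it is negative. In particular, the default $M=\sqrt N$ can have vanishing error while bagging is no better than guessing. With $m$ examples and relevant variables of edge $\gamma$, the best choice is $M=e^{9\gamma^2m}$. When this is at most $N$, the resulting forest attains the information-theoretic boundary, although almost all of its trees contain only irrelevant variables.

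**Keywords:** Random Forests, Bagging, Feature Selection, Learning Theory

## 1 Introduction

When growing a decision tree, it seems wasteful to hide most of the variables from the splitting rule. Random forests do exactly this. Each node sees only $M$ of the $N$ variables, where $M$ is the parameter usually called *mtry*. This paper shows that hiding variables can make the difference between nearly perfect prediction and random guessing, and it determines how many should be hidden.

The question goes back to Breiman (2001), who argued that lowering $M$ makes the trees weaker but less correlated. In a section on data with many weak inputs, he reported that forests of very poor trees came close to the Bayes error on conditionally independent boolean variables. Mentch and Zhou (2020) gave experimental evidence that the best $M$ grows with the signal-to-noise ratio. It has remained open to prove these effects for trees grown greedily from the data, and to derive the right value of $M$ (see Biau and Scornet, 2016; Scornet, 2017).

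We settle these questions for the model of many weak inputs studied by Helmbold and Long (2012). There are $m$ training examples. Among the $N$ variables, $K$ agree with the label with probability $1/2\pm\gamma$, and the rest are irrelevant. Helmbold and Long observed that the signal-to-noise ratio of a vote is quadratic in the number of relevant voters and only inversely linear in the number of all voters. Hence a vote over all the variables is accurate once $\gamma^2K^2/N$ is large and $m$ is of order $1/\gamma^2$, and a more selective vote can fail.

We apply this idea by showing that a forest is, up to a small remainder, a weighted vote whose selectivity is set by $M$. For $M\ge e^{\gamma^2m}$, its signal-to-noise ratio is

$$
\frac{\gamma^2K^2}{N}\,\exp\!\Big(4\gamma^2m-\tfrac23\big(\sqrt{\ln M}-3\gamma\sqrt m\big)^2\Big) \tag{1}
$$

up to a factor $N^{o(1)}$. Theorem 3 shows that the error goes to $0$ if (1) is polynomially large in $N$. Theorem 7 shows that it goes to $1/2$ if (1) is polynomially small. The theorems also cover smaller polynomial values of $M$. They have three consequences.

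- **Feature subsampling can be essential.** Suppose that $m=N^{o(1)}$, $K=N^{2/5}$ and $\gamma^2m=(\ln N)/18$. With $M=N^a$, the error goes to $0$ for $0.28\le a\le0.79$, which includes the default $a=1/2$. It goes to $1/2$ for $0<a\le0.27$ and for $a\ge0.8$, which includes bagging.
- **The best $M$ grows with the signal.** Expression (1) is maximized at $M=e^{9\gamma^2m}$, whatever the values of $K$ and $N$.
- **A tuned forest is optimal.** If the maximum of (1) is polynomially small, then every learning algorithm fails (Proposition 10).

The forests we analyze use the ordinary bootstrap, the empirical Gini criterion and fresh candidates at every node. The same data choose the splits and label the leaves. The forest averages leaf frequencies, and the depth is limited to at most about $\frac15\log_2m$. We do not treat fully grown trees.

**Relationship to Previous Work.** Scornet, Biau and Vert (2015), Chi et al. (2022) and Klusowski and Tian (2024) proved consistency or upper bounds for greedy forests. Those results show no gain from taking $M<N$. Gains from feature subsampling have been established for related procedures:

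- ensembles of linear models (LeJeune, Javadi and Baraniuk, 2020; Mentch and Zhou, 2020);
- randomized forward selection (Chen et al., 2025);
- trees whose partitions do not depend on the training sample (Mei, Fan and Lv, 2024).

We know of no earlier matching upper and lower bounds, as a function of $M$, for a forest grown greedily on bootstrap samples.

Donoho and Jin (2008), Jin (2009) and Ingster, Pouet and Tsybakov (2009) found the boundary for classification with rare and weak Gaussian features, and Proposition 10 is the boolean form of their lower bound. Their classifiers were designed for that model. Efron (2020) suggested that forests succeed on wide data by pooling weak predictors. Our results say exactly when they do.

Several ingredients are borrowed. Our upper bound ends with the Chebyshev argument behind Breiman's strength–correlation bound. Bühlmann and Yu (2002) showed that bagging turns a hard threshold into a soft one. The constant $2/3$ in (1) comes from the familiar noise stability of the largest of many Gaussian scores (see Khot et al., 2007), here at correlation $1/2$.

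Section 2 lists the inequalities we use, and Section 3 analyzes a single tree. Sections 4 and 5 prove the upper and lower bounds. Section 6 removes two simplifying assumptions.

## 2 Tail bounds

Throughout, $N\to\infty$, $L=\ln N$ and $[c]_+=\max\{c,0\}$. A quantity is *negligible* if it is $N^{-\omega(1)}$. Let $\xi_i$ be independent $\{\pm1\}$-valued random variables, and let $X=\sum_ic_i\xi_i$.

- Hoeffding's bound: for $s\ge0$,
$$\mathbb P[X-\mathbb EX\ge s]\le\exp\big(-s^2/(2\|c\|_2^2)\big).\tag{2}$$

- Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2): if $\operatorname{Var}X\to1$ and $\max_i|c_i|=o(L^{-1/2})$, then for every constant $\zeta$,
$$\mathbb P\big[X-\mathbb EX\ge(\zeta+o(1))\sqrt{2L}\big]=N^{-[\zeta]_+^2+o(1)}.\tag{3}$$
The case $\zeta\le0$ follows from the case $\zeta>0$ by monotonicity.

- The Littlewood–Offord bound of Erdős (1945): if the $\xi_i$ are uniform and at least $R$ of the $|c_i|$ are at least $b$, then for all $c$ and $s\ge 0$,
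$$\mathbb P[|X-c|\le s]\le(1+s/b)/\sqrt R.\tag{4}$$

We also use three standard facts (see Boucheron, Lugosi and Massart, 2013).

- Harris's inequality: an increasing event and a decreasing event in the $\xi_i$ are nonpositively correlated.
- The Efron–Stein inequality: if $W$ is a function of independent arguments and $W^{(j)}$ results from resampling the $j$th, then $\operatorname{Var}W\le\frac12\sum_j\mathbb E(W-W^{(j)})^2$.
- McDiarmid's inequality: if $W$ has $m$ independent arguments, each of which can change it by at most $b$, then $\mathbb P[|W-\mathbb EW|\ge s]\le2e^{-2s^2/(mb^2)}$.

## 3 The accuracy of trees containing relevant and irrelevant variables

**The source.** The label $y$ is uniform on $\{\pm1\}$. Given $y$, the variables $x_1,\dots,x_N\in\{\pm1\}$ are independent, with $\mathbb E[x_j\mid y]=2\gamma v_jy$. The fixed vector $v\in\{-1,0,1\}^N$ has $K$ nonzero entries, which mark the *relevant* variables.

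The training set $S$ has $m/2$ independent examples from each class. *Column* $j$ is $(x_{1j},\dots,x_{mj})$, and the columns are independent. We write
$$z_j=m^{-1/2}\sum_iy_ix_{ij}.$$

**The forest.** To grow a tree $T$, draw $m$ examples from $S$ with replacement, and let $w_i$ count the draws of example $i$. For each node position $u$ of depth $d(u)<D$, independently draw a uniformly random ordered list $C_u$ of $M$ distinct *candidate* variables.

A *cell* of codimension $d$ is a subcube that fixes $d$ variables. We write $i\in A$ if example $i$ lies in cell $A$, put $n_A=\sum_{i\in A}w_i$, and use bars for $w$-weighted averages over $A$. Splitting $A$ on variable $j$ reduces the total Gini impurity by $G_{A,j}^2$, where
$$G_{A,j}=\sqrt{\frac{n_A}2}\;\frac{\overline{yx_j}-\bar y\,\bar x_j}{\sqrt{1-\bar x_j^2}},$$
and $G_{A,j}=0$ if $\bar x_j=\pm1$.

A node $u$ with cell $A$ splits on the first candidate $j(u)$ that maximizes $|G_{A,j}|$. It is a leaf if this maximum is $0$ or if its depth is $D$. In particular, no variable occurs twice on a path. The output $f_T(x)$ is the value of $\bar y$ in the leaf containing $x$.

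The forest averages $B$ trees, independent given $S$, to get a score $F(x)$, and it predicts $\operatorname{sign}F(x)$. Its *error* is the probability of a mistake, taken over $S$, the trees and an independent test example $(x,y)$.

**The parameters.** We assume that
$$K=N^{\alpha+o(1)},\qquad 2\gamma^2m=(\beta+o(1))L,\qquad \frac{\gamma^2K^2}N=N^{\sigma+o(1)},\qquad M=N^{a+o(1)},$$
for constants satisfying
$$0<a\le1,\qquad \alpha>0,\qquad 0<\beta\le1/4,\qquad \sqrt\alpha+\sqrt\beta<1.\tag{5}$$
The last condition expresses the weakness of the inputs. The largest $|z_j|$ of a relevant variable is about $(\sqrt\alpha+\sqrt\beta)\sqrt{2L}$, while irrelevant variables reach $\sqrt{2L}$. We also assume that
$$D\ge1,\qquad 2^D=N^{o(1)},\qquad 32^DL^{16}=o(m),\qquad B\ge N.\tag{6}$$
The constants in (6) have not been optimized. The assumptions imply that $\gamma\to0$, $m=N^{O(1)}$ and $\sigma\le2\alpha-1$.

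Define
$$q=\big[\sqrt a-\sqrt{\beta/2}\,\big]_+^2,\qquad h=a-q,\qquad \chi=N^{2a/3-1},\qquad \Gamma=\sigma+2h-\frac{2a}3.$$
We will see that $N^h$ measures how much greedy splitting favors a relevant variable, and that $\chi$ measures how often two trees share a variable. For $a\ge\beta/2$ we have
$$\Gamma=\sigma+2\beta-\tfrac23\big(\sqrt a-\sqrt{9\beta/2}\big)^2,\tag{7}$$
which is the exponent of (1). For $a\le\beta/2$ we have $\Gamma=\sigma+4a/3$.

The quantity $h$ increases with $a$, so $0<h\le\sqrt{2\beta}-\beta/2$. Together with $\alpha<(1-\sqrt\beta)^2$, this gives
$$\alpha+h<1.\tag{8}$$

**Two reductions.** Negating a variable does not affect the error of the forest, so we take $v\in\{0,1\}^N$.

Next, fix $\kappa>\sqrt\alpha$ with $\beta+2\kappa\sqrt\beta<1-\alpha$, which (5) allows. By (2), a relevant variable has $z_j>(\sqrt\beta+\kappa)\sqrt{2L}$ with probability at most $N^{-\kappa^2+o(1)}=o(1/K)$. In the analysis of the forest we condition on this happening for no relevant variable. We call this *trimming*.

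Trimming changes the error by $o(1)$ and leaves the columns independent. On the retained set, the original density of a relevant column with respect to the uniform law is
$$(1-4\gamma^2)^{m/2}\exp\big(z_j\sqrt m\,\operatorname{artanh}2\gamma\big)\le N^{\beta+2\kappa\sqrt\beta+o(1)}.$$
Hence, for large $N$, the trimmed law of a relevant column is at most twice its original law and at most $N/K$ times the uniform law.

**Typical trees.** Put $t=\sqrt{2\ln M}$ and $\eta=2^DL^4/\sqrt m$. By (6),
$$\sqrt m\,\eta=N^{o(1)},\qquad D\sqrt m\,\eta^2\to0,\qquad L\eta\to0,\qquad\gamma=O(\eta).\tag{9}$$
For a cell $A$ of codimension $d$, let
$$Z_{A,j}=\frac{\sum_{i\in A}w_iy_ix_{ij}}{\sqrt{2m2^{-d}}}.$$
For an internal node $u$, let $\delta_u=(\bar y_+-\bar y_-)/2$, where $\bar y_\pm$ is the average label in the child with $x_{j(u)}=\pm1$. The next lemma is proved in the appendix.

**Lemma 1.** *There is a number $t_-=(1-o(1))t$ such that, except with negligible probability, the following hold with uniform error terms.*

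*(a) For every cell $A$ of codimension $d\le D$, the sums of $w_i$, $w_i^2$ and $w_iy_i$ over $i\in A$ equal $m2^{-d}$ times $1+O(\eta)$, $2+O(\eta)$ and $O(\eta)$, respectively.*

*(b) If $d<D$ and $A$ does not fix $j$, then $\bar x_j=O(\eta)$ and $G_{A,j}=Z_{A,j}+o(1)$.*

*(c) All leaves of $T$ have depth $D$. At each internal node $u$ with cell $A$, we have $|Z_{A,j(u)}|\ge t_-$ and $m^{-1/2}\le|\delta_u|=O(\eta)$, and $\delta_u$ has the sign of $Z_{A,j(u)}$.*

*(d) If $w'$ holds the counts of a second tree, then $\sum_{i\in A}w_iw_i'=(1+O(\eta))m2^{-d}$ for every cell in (a).*

Call $T$ *regular* if (a)–(c) hold. Each split of a regular tree acts as a vote, in the following sense. For $J\subseteq\{1,\dots,N\}$, let $\hat f(J)$ be the mean of $f(x)\prod_{j\in J}x_j$ under the uniform distribution, and write $\hat f(j)$ for $\hat f(\{j\})$.

**Lemma 2.** *If $T$ is regular, then $\sqrt m\,|f_T|\le N^{o(1)}$ everywhere, and*
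$$\hat f_T(j)=\sum_{u:\,j(u)=j}(1+o(1))2^{-d(u)}\delta_u,\qquad \mathbb E_{x,y}[yf_T(x)]=2\gamma\sum_{u:\,j(u)\text{ relevant}}(1+o(1))2^{-d(u)}\delta_u.$$

**Proof:** The first claim follows from Lemma 1(a) and (9).

Let $P$ be a product distribution on $\{\pm1\}^N$ whose means $\theta_j$ lie in $[-2\gamma,2\gamma]$. Let $U_P(u)$ be the mean of $f_T$ under $P$, given that $x$ reaches node $u$.

At an internal node splitting on $j$, the training average is $\bar y=(\bar y_++\bar y_-)/2+\bar x_j\delta_u$. The $P$-average of $\bar y_+$ and $\bar y_-$ is the same expression with $\theta_j$ in place of $\bar x_j$. The two differ by $O(\eta^2)$. By induction from the leaves, $U_P(u)$ is within $O(D\eta^2)=o(m^{-1/2})$ of the value of $\bar y$ at $u$. Since $|\delta_u|\ge m^{-1/2}$, the children $u_\pm$ of $u$ satisfy
$$\Delta_P(u):=\tfrac12\big(U_P(u_+)-U_P(u_-)\big)=(1+o(1))\delta_u.$$

The nodes that split on $j$ have disjoint cells, none of which fixes $x_j$. Outside these cells, $f_T$ does not depend on $x_j$. Taking $P$ uniform gives the formula for $\hat f_T(j)$.

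Now let $P$ and $Q$ be the laws of $x$ given $y=1$ and $y=-1$. At a node $u$ splitting on $j$,
$$U_P(u)-U_Q(u)=\sum_{s=\pm1}P[x_j=s]\big(U_P(u_s)-U_Q(u_s)\big)+4\gamma v_j\Delta_Q(u).$$
Under $P$, node $u$ is reached with probability $(1+O(\gamma D))2^{-d(u)}$, and $\gamma D\to0$. Unrolling the recursion from the root and dividing by $2$ gives the last formula. □

Let $g_T=\sqrt m\,f_T$ if $T$ is regular, and $g_T=0$ otherwise. Define
$$\Phi(x)=\mathbb E[g_T(x)\mid S],$$
where the expectation is over the tree alone. The trees are independent given $S$, we have $|g_T|\le N^{o(1)}$ and $B\ge N$, and irregular trees have negligible probability. Therefore
$$\mathbb E\big(\sqrt m\,F(x)-\Phi(x)\big)^2\le N^{-1+o(1)}.\tag{10}$$

## 4 Learning

**Theorem 3.** *Assume (5) and (6). If $\Gamma>0$, then the error of the forest goes to $0$.*

The proof begins with three lemmas on how often a variable is used.

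The cell of a node depends on all of the columns, and we remove this dependence as follows. Fix a position $u$ and a variable $j$. Regrow the tree with the same randomness, but with $j$ deleted from every candidate list. Let $A$ be the cell at $u$ in this tree, if there is one. Then $(A,w)$, column $j$ and $C_u$ are independent.

If $u$ splits on $j$ in $T$, then no ancestor of $u$ does, so the cell of $u$ in $T$ is $A$. Apart from a negligible event, such a split therefore requires all of the following:

1. the sums over $A$ are as in Lemma 1(a), which depends only on $(A,w)$;
2. $j\in C_u$, which has probability $M/N$;
3. $|Z_{A,j}|\ge t_-$, and $Z_{A,j}$ has the sign of $\delta_u$.

Given $(A,w)$ satisfying the first requirement, $Z_{A,j}$ is a linear combination of the signs $y_ix_{ij}$. Its coefficients are nonnegative, have squared norm $1+O(\eta)$, and sum to at most $(1+o(1))\sqrt{m/2}$.

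**Lemma 4.** *Fix a position $u$.*

*(a) If $j$ is relevant, then $\mathbb P[j(u)=j]\le N^{h-1+o(1)}$.*

*(b) If $j$ is relevant, then $\mathbb P[j(u)=j,\ \delta_u<0]\le N^{-1+o(1)}$.*

*(c) If $j$ is irrelevant and $\zeta>0$ is a constant, then $\mathbb P[j(u)=j,\ \delta_u<0\mid z_j\ge\zeta\sqrt{2L}]\le N^{-1+o(1)}$.*

**Proof:** For relevant $j$, we may use the untrimmed law at the cost of a factor $2$. The mean of $Z_{A,j}$ then lies between $0$ and
$$(1+o(1))2\gamma\sqrt{m/2}=(\sqrt{\beta/2}+o(1))\sqrt{2L}.$$
Also $t_-=(\sqrt a+o(1))\sqrt{2L}$. So (2) gives
$$\mathbb P[|Z_{A,j}|\ge t_-]\le N^{-q+o(1)},\qquad\mathbb P[Z_{A,j}\le-t_-]\le N^{-a+o(1)}.$$
Multiplying by $M/N$ proves (a) and (b).

For (c), both $z_j$ and $Z_{A,j}$ are increasing in the signs $y_ix_{ij}$. By Harris's inequality, conditioning on $z_j\ge\zeta\sqrt{2L}$ cannot increase $\mathbb P[Z_{A,j}\le-t_-]$, which is at most $N^{-a+o(1)}$. The conditioning event has probability $N^{-\zeta^2+o(1)}$ by (3), so negligible events remain negligible. □

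By part (a) and (8), a tree contains a relevant variable with probability at most $N^{\alpha+h-1+o(1)}\to0$.

We next bound the overlap between trees. Given $S$, let $p_j$ be the probability that $T$ uses $j$. Let $p_{jk}$ be the probability that some node splitting on $k$ has an ancestor splitting on $j$.

**Lemma 5.** $\ \mathbb E\sum_jp_j^2\le\chi N^{o(1)}$ *and* $\ \mathbb E\sum_{j\ne k}p_{jk}^2\le\chi^2N^{o(1)}$.

**Proof:** The quantity $\mathbb Ep_j^2$ is the probability that two trees $T,T'$, grown independently on the same $S$, both use $j$. Fix positions $u$ in $T$ and $u'$ in $T'$, of depths $d$ and $d'$. Let $A,A'$ be their cells when $j$ is deleted, and let $Z,Z'$ be the corresponding statistics of column $j$.

Let $E_j$ be the event that the sums over $A$ and $A'$ are as in Lemma 1(a) and (d), that $j$ is a candidate at both positions, and that $|Z|,|Z'|\ge t_-$. Apart from a negligible event, $E_j$ holds if both nodes split on $j$.

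When the sums are as stated, the coefficient vectors of $Z$ and $Z'$ have a nonnegative inner product, equal to
$$\frac{\sum_{i\in A\cap A'}w_iw_i'}{2m2^{-(d+d')/2}}\le\frac{(1+o(1))\min\{2^{-d},2^{-d'}\}}{2\cdot2^{-(d+d')/2}}\le\frac12+o(1).$$
So the coefficients of each of $\pm Z\pm Z'$ have squared norm at most $3+o(1)$. For a uniform column, (2) gives
$$\mathbb P[|Z|+|Z'|\ge2t_-]\le4\exp\!\Big(-\frac{4t_-^2}{6+o(1)}\Big)=N^{-4a/3+o(1)}.$$
The two candidate lists contribute a factor $(M/N)^2$.

Thus, conditionally on everything except column $j$ and these two lists, $E_j$ has probability at most $c_j$. Here $c_j=N^{2a/3-2+o(1)}$ for irrelevant $j$. By trimming, we can take $N/K$ times this value for relevant $j$. Hence $\sum_jc_j\le\chi N^{o(1)}$. Summing over at most $4^D=N^{o(1)}$ pairs of positions proves the first bound.

For the second bound, fix in each tree a position for $j$ and a descendant position for $k$. If these splits occur, then no ancestor of the upper node splits on $j$ or $k$. We may therefore define $E_j$ from the trees with both $j$ and $k$ deleted, and $E_k$ from the trees with only $k$ deleted.

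Now $E_j$ involves neither column $k$ nor the lists at the lower positions, so $\mathbb P[E_j\cap E_k]\le c_jc_k$. Summing over $j$, $k$ and at most $16^D$ choices of positions completes the proof. □

Our only lower bound on usage concerns the root. Given $S$, let $r_j$ be the probability that $T$ is regular and its root splits on $j$ with $\delta_{\rm root}>0$.

**Lemma 6.** *Let $\zeta>0$ be a constant, and suppose that the event $H_j=\{z_j\ge\zeta\sqrt{2L}\}$ has probability at least $1/N$. Given $H_j$, with probability $1-o(1)$,*
$$r_j\ge N^{a-1-[\sqrt{2a}-\zeta]_+^2-o(1)}.$$

**Proof:** Write $Z_k$ for the statistic of variable $k$ at the root. Let $Q_j$ be the event that $j\in C_{\rm root}$ and $Z_j\ge t+2$. Its probability $\rho_j=\mathbb P[Q_j\mid S]$ depends only on column $j$.

Given $S$, the quantity $\sqrt{2m}\,Z_j$ is a sum of $m$ independent signs, one for each bootstrap draw, each with mean $z_j/\sqrt m$. On $H_j$, lowering this mean to $\zeta\sqrt{2L/m}$ can only lower $\rho_j$. Since $\sqrt2(t+2)=(\sqrt{2a}+o(1))\sqrt{2L}$, bound (3) gives
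$$\rho_j\ge N^{a-1-[\sqrt{2a}-\zeta]_+^2-o(1)}\quad\text{on }H_j.$$

Call a root candidate $k\ne j$ a *rival* if $|Z_k|>t+1$. If $Q_j$ holds, $T$ is regular and there is no rival, then the root splits on $j$ with $\delta_{\rm root}>0$.

Condition on column $j$, on $j\in C_{\rm root}$, and on any $w$ that satisfies Lemma 1(a) for the whole cube. Each other variable is a candidate with probability at most $M/N$. By (2) and $L\eta\to0$, an irrelevant variable has $|Z_k|>t+1$ with probability $o(1/M)$. A relevant one does so with probability at most $N^{-q+o(1)}$. By (8), the expected number of rivals is at most $o(1)+N^{\alpha+h-1+o(1)}=o(1)$. Consequently
$$\mathbb E\big[\,[\rho_j-r_j]_+/\rho_j\ \big|\ H_j\big]\le o(1)+N^{O(1)}\,\mathbb P[T\text{ is irregular}]=o(1).$$
By Markov's inequality, $r_j\ge\rho_j/2$ with conditional probability $1-o(1)$. □

**Proof** (of Theorem 3): We bound the mean and the variance of $y\Phi(x)$.

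*The mean.* We first check that $\alpha>q/2$. From $\Gamma>0$ and $\sigma\le2\alpha-1$ we get
$$\alpha-q/2>1/2-2a/3+q/2.$$
The right side is nonnegative if $a\le3/4$. If $a>3/4$, then $\beta\le1/4$ gives $q\ge(\sqrt a-1/\sqrt8)^2$, and the right side is at least $9/16-a/6-\sqrt{a/8}>0$.

Apply Lemma 6 to a relevant $j$ with $\zeta=\sqrt\beta+\sqrt{q/2}$. Before trimming, $\mathbb P[H_j]=N^{-q/2+o(1)}$ by (3). Trimming removes mass at most $N^{-\kappa^2+o(1)}$, and $\kappa^2>\alpha>q/2$, so the estimate persists. Since $[\sqrt{2a}-\zeta]_+^2\le q/2$, we obtain
$$\mathbb Er_j\ge N^{a-1-q-o(1)}=N^{h-1-o(1)}.$$

In the last formula of Lemma 2, every term with $\delta_u>0$ is positive. Keep only the root among these terms, and bound the negative terms by Lemma 4(b). As $h>0$,
$$\mu:=\mathbb E[y\Phi(x)]\ge\gamma K\big(N^{h-1-o(1)}-N^{-1+o(1)}\big)=\gamma KN^{h-1-o(1)}.$$
Thus $\mu>0$ and $\mu^2\ge N^{\sigma+2h-1-o(1)}=\chi N^{\Gamma-o(1)}$.

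Replace every training and test example $(x,y)$ by $(-x,-y)$. Because the sample is balanced, this preserves the joint law, up to the order of the examples. It fixes every $z_j$, and it mirrors each tree and negates its output. Hence $\mathbb Ef_T(x)=0$, and so $\mathbb E[\Phi(x)\mid y]=y\mu$ up to a negligible term.

*The variance.* Given $y$, the score $\Phi(x)$ is a function of $N$ independent arguments. The $j$th consists of column $j$ and the test value $x_j$. Resample this argument and keep the randomness of the tree. If neither the old nor the new tree uses $j$, then both equal the tree with $j$ deleted, and their outputs agree.

So $\Phi(x)$ changes by at most $N^{o(1)}$ times the sum of the old and new values of $p_j+\mathbb P[T\text{ is irregular}\mid S]$. The Efron–Stein inequality and Lemma 5 give
$$\operatorname{Var}(\Phi(x)\mid y)\le\chi N^{o(1)}.$$

Together with (10), this shows that $\mathbb E(\sqrt m\,F(x)-y\mu)^2\le\chi N^{o(1)}$. By Chebyshev's inequality, $\mathbb P[yF(x)\le0]\le N^{-\Gamma+o(1)}$. Undoing the trimming adds $o(1)$. □

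## 5 Lower bound

We now show that the condition in Theorem 3 is sharp, even if the cutoff of the forest is adjusted.

**Theorem 7.** *Assume (5) and (6), and suppose that $\Gamma<0$. Let $c$ be any cutoff chosen without seeing the test example. It may depend on the sample, the trees and the source. Then the error of $\operatorname{sign}(F(x)-c)$ goes to $1/2$.*

The proof compares the forest with the weighted vote
$$\Lambda(x)=\hat\Phi(\emptyset)+\sum_j\hat\Phi(j)x_j.$$
Section 5.1 shows that irrelevant variables with lucky columns receive large weights in $\Lambda$. Section 5.2 shows that all of the forest's dependence on the test label fits into a smaller remainder.

### 5.1 Many Heavy Irrelevant Variables

**Lemma 8.** *With probability $1-o(1)$ over $S$, at least $N^{1-8a/9-o(1)}$ variables have $\hat\Phi(j)\ge N^{7a/9-1-o(1)}$.*

**Proof:** Take $\zeta=\frac23\sqrt{2a}$, so that $\zeta^2=8a/9$ and $(\sqrt{2a}-\zeta)^2=2a/9$. Let $H_j$ be as in Lemma 6. By (3), the number of irrelevant $j$ for which $H_j$ holds is binomial with mean $R=N^{1-8a/9+o(1)}\to\infty$. It is at least $R/2$ with probability $1-o(1)$.

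Let $\nu_j$ be the expected number, given $S$, of nodes that split on $j$ with $\delta_u<0$. Lemmas 1(c) and 2 give
$$\hat\Phi(j)\ge r_j/2-N^{o(1)}\nu_j.$$
Condition on $H_j$ for an irrelevant $j$. With probability $1-o(1)$, we have $r_j\ge N^{7a/9-1-o(1)}$ by Lemma 6. With probability $1-o(1)$, we also have $\nu_j\le N^{a/2-1}$, by Lemma 4(c) and Markov's inequality. When both hold, $\hat\Phi(j)$ is as large as claimed.

The expected number of irrelevant $j$ that satisfy $H_j$ but not this bound is therefore $o(R)$. With probability $1-o(1)$, there are at most $R/4$ of them. □

### 5.2 Bounding the Remainder

Generate the test example as follows. Draw $x^0$ uniformly from $\{\pm1\}^N$, independently of $y$. Then overwrite each relevant coordinate with $y$, independently with probability $2\gamma$. The result $x$ has the correct law given $y$.

**Lemma 9.** *If $\Gamma<0$, then there is a constant $\epsilon>0$ such that, for large $N$,*
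$$\mathbb E\big|\sqrt m\,F(x)-\Lambda(x^0)\big|\le\sqrt\chi\,N^{-2\epsilon}.$$

**Proof:** We bound three differences. First, (10) gives
$$\mathbb E|\sqrt m\,F(x)-\Phi(x)|\le\sqrt\chi\,N^{-a/3+o(1)}.$$

Second, $g_T(x)=g_T(x^0)$ unless $T$ uses an overwritten variable. By Lemma 4(a),
$$\mathbb E|\Phi(x)-\Phi(x^0)|\le\gamma KN^{h-1+o(1)}=\sqrt\chi\,N^{\Gamma/2+o(1)}.$$

Third, let $\pi(J)$ be the probability, given $S$, that all variables of $J$ occur on a single path of $T$. If they do not, then $\hat g_T(J)=0$. Hence $|\hat\Phi(J)|\le N^{o(1)}\pi(J)$.

At most $4^D$ sets lie on the paths of any one tree, so $\sum_{J\supseteq\{j,k\}}\pi(J)\le4^D\pi(\{j,k\})$. Also $\pi(J)\le\pi(\{j,k\})\le p_{jk}+p_{kj}$ for each such $J$. It follows that
$$\sum_{|J|\ge2}\pi(J)^2\le4^D\sum_{j<k}(p_{jk}+p_{kj})^2\le2\cdot4^D\sum_{j\ne k}p_{jk}^2.$$
Parseval's identity and Lemma 5 give $\mathbb E(\Phi(x^0)-\Lambda(x^0))^2\le\chi^2N^{o(1)}$. Since $\chi\le N^{-1/3}$,
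$$\mathbb E|\Phi(x^0)-\Lambda(x^0)|\le\sqrt\chi\,N^{-1/6+o(1)}.$$
Adding the three bounds proves the lemma. □

### 5.3 Large Error

**Proof** (of Theorem 7): Put $s=\sqrt\chi\,N^{-\epsilon}$. By Lemma 9 and Markov's inequality, $|\sqrt m\,F(x)-\Lambda(x^0)|\le s$ with probability $1-o(1)$.

Fix a sample satisfying Lemma 8, and fix the trees and $c$. Apply (4) to $\Lambda(x^0)$ with $R=N^{1-8a/9-o(1)}$ and $b=N^{7a/9-1-o(1)}$. Here $b\sqrt R=\sqrt\chi\,N^{-o(1)}$, so
$$\mathbb P\big[|\Lambda(x^0)-\sqrt m\,c|\le s\big]\le R^{-1/2}+N^{-\epsilon+o(1)}\to0.$$
Thus, with probability $1-o(1)$, the prediction equals $\operatorname{sign}(\Lambda(x^0)-\sqrt m\,c)$. This sign is independent of $y$. □

### 5.4 The Best Number of Candidates

For comparison we record the limit that applies to all algorithms. The proof is the usual second moment calculation, and it uses no trimming.

**Proposition 10.** *Draw the $v_j$ independently, with $\mathbb P[v_j=1]=\mathbb P[v_j=-1]=K/(2N)$. If $\sigma+2\beta<0$, then the error of every learning algorithm goes to $1/2$.*

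**Proof:** Put $\lambda=K/N$. Let $\ell_\pm$ be the density of a column with $v_j=\pm1$ with respect to the uniform law. Under that law, each $\ell_\pm$ has second moment $(1+4\gamma^2)^m\le N^{2\beta+o(1)}$. The posterior mean of $v_j$ is
$$\bar v_j=\frac{\lambda(\ell_+-\ell_-)/2}{1-\lambda+\lambda(\ell_++\ell_-)/2}.$$
The denominator is the marginal density of the column, and it is at least $1/2$. So $\mathbb E\bar v_j^2\le\lambda^2N^{2\beta+o(1)}$.

Given $S$ and $y$, the test variables are independent with means $2\gamma y\bar v_j$. The chi-squared divergence of their law from the uniform law is $\prod_j(1+4\gamma^2\bar v_j^2)-1$. This goes to $0$ in probability, because $\mathbb E\sum_j4\gamma^2\bar v_j^2\le N^{\sigma+2\beta+o(1)}$. Hence the total variation distance between the two classes, given $S$, goes to $0$ in probability. □

Under this prior there are $(1+o(1))K$ relevant variables with high probability, so the proposition concerns the same parameters as our theorems. Maximizing $\Gamma$ with the help of (7) gives the following.

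**Corollary 11.** *Under (5) and (6), the unique maximizer of $\Gamma$ is $a=\min\{9\beta/2,1\}$. If $\beta\le2/9$, then the forest with $M=\min\{\lceil e^{9\gamma^2m}\rceil,N\}$ has vanishing error whenever $\sigma+2\beta>0$, matching Proposition 10.*

The price of a poor choice is easiest to see when $m=N^{o(1)}$ and $\beta$ is close to $0$. The threshold $\Gamma=0$ then approaches $\alpha=1/2+a/3$. A tuned forest needs about $N^{1/2}$ relevant variables, the default forest needs about $N^{2/3}$, and bagging needs about $N^{5/6}$.

## 6 Relaxations of some assumptions

### 6.1 Unbalanced samples

Suppose that the training labels are independent fair signs. With probability $1-o(1)$ we have $|\sum_iy_i|\le L\sqrt m$, which is all that the proof of Lemma 1 needs. Condition on such labels.

Exact balance was used only to show that the two class means of the score are symmetric about $0$. Without it, the means of $\Phi(x)$ still differ by $2\mu$. When $\Gamma>0$, the score $\sqrt m\,F(x)$ is still within $o(\mu)$ of its class mean with probability $1-o(1)$.

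Theorem 3 therefore holds if the cutoff is the average score of two held-out examples, one from each class. Theorem 7 already allows such a cutoff.

### 6.2 Unknown edge

The choice in Corollary 11 depends on $\gamma$, but it can be learned. Grow one forest for each power of two $M\le N$, and select the one that does best on $\lceil L\rceil=o(m)$ held-out examples.

There are $O(L)$ forests, so by (2) all of their errors are estimated to within $o(1)$ with probability $1-o(1)$. One of the values of $M$ is within a factor $2$ of the choice in Corollary 11, and so has the same exponent $a$. For $\beta\le2/9$, the selected forest thus has vanishing error whenever $\sigma+2\beta>0$.

## 7 Conclusions

On data with many weak inputs, a random forest is a vote in which almost every tree is built from irrelevant variables. Raising $M$ makes each tree more likely to contain a relevant variable. It also makes different trees agree on the same lucky irrelevant ones, and the bootstrap only partly prevents this. We computed both effects and showed that their balance determines whether the forest succeeds.

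The result gives a rigorous form, for this source, to Breiman's tradeoff between strength and correlation. It also confirms here that weaker signals call for smaller $M$. The proofs do not cover the boundary case $\Gamma=0$, forests in which each tree casts a hard vote, or fully grown trees. In the last case the errors from small cells need not be dominated as they are in Lemma 2, and the threshold may be different.

## Appendix A. Proof of Lemma 1

The trimming event has probability $1-o(1)$, so it suffices to work with the original law.

*The counts.* We have $\mathbb P[w_i\ge k]\le1/k!$ and $m=N^{O(1)}$. So all $w_i$ and $w_i'$ are at most $L$, except with negligible probability. Of course $\sum_iw_i=m$. The following estimates also fail only with negligible probability.

- $\sum_iw_iy_i=O(L\sqrt m)$. This follows from (2), since the sum consists of $m$ independent signs and has mean $\sum_iy_i$.
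- $\sum_iw_i^2=2m+O(L^2\sqrt m)$. Apply McDiarmid's inequality to $\sum_i\min\{w_i,L\}^2$, which has mean $2m+O(1)$ and changes by at most $2L$ when one draw changes.
- $\sum_iw_iw_i'=m+O(L^2\sqrt m)$. Given $w$, this is a sum of $m$ independent terms in $[0,L]$, each of mean $1$.

Fix counts with these properties.

*Parts (a) and (d).* Let $\omega_i$ be one of $w_i$, $w_i^2$, $w_iy_i$ and $w_iw_i'$. Then $|\omega_i|\le L^2$ and $\sum_i|\omega_i|=O(m)$. The examples fall in a fixed cell $A$ independently, each with probability $2^{-d}(1+O(\gamma d))$. Since $\gamma m=O(\sqrt{mL})$, McDiarmid's inequality gives
$$\sum_{i\in A}\omega_i=2^{-d}\sum_i\omega_i+O(L^4\sqrt m),$$
except with probability $2e^{-2L^4}$. There are at most $(2N+1)^D=e^{O(L^2)}$ cells, and $L^4\sqrt m\le\eta\,m2^{-d}$. A union bound proves (a) and (d).

*Part (b).* The sums $\sum_{i\in A}w_ix_{ij}$ and $\sum_{i\in A}w_iy_ix_{ij}$ are differences of sums from (a) over the two halves of $A$. Hence $\bar x_j$, $\bar y$ and $\overline{yx_j}$ are all $O(\eta)$, and $Z_{A,j}=O(\sqrt m\,\eta)$. By (9),
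$$G_{A,j}=(1+O(\eta))Z_{A,j}+O(\sqrt m\,\eta^2)=Z_{A,j}+o(1).$$

*Part (c).* A candidate list has at least $M/2$ relevant entries with probability at most $2^M(K/N)^{M/2}$, which is negligible. So we may assume that every list has at least $M/2$ irrelevant entries.

Fix such a list and a cell $A$ of codimension $d<D$. Condition on the columns that define $A$, and suppose that (a) holds for $A$. At least $M/2-D$ irrelevant candidates are not fixed by $A$. Their statistics $Z_{A,j}$ are independent and satisfy the hypotheses of (3), uniformly in $A$.

For each constant $\epsilon\in(0,1)$, each of these statistics exceeds $(1-\epsilon)t+1$ with probability $M^{-(1-\epsilon)^2+o(1)}$. This is at least $L^3/M$ for large $N$. Letting $\epsilon$ go to $0$ slowly enough, we get $t_-=(1-o(1))t$ such that each statistic exceeds $t_-+1$ with probability at least $L^3/M$. The probability that none does is at most $e^{-L^3/3}$. This remains negligible after a union bound over all cells and positions.

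By (b), every node of depth less than $D$ therefore has a candidate with $G_{A,j}\ge t_-+1-o(1)$. So the node splits. The chosen variable has $|Z_{A,j}|\ge t_-$, and its $G_{A,j}$ has the sign of $Z_{A,j}$. Finally,
$$\delta_u=\frac{\overline{yx_j}-\bar y\,\bar x_j}{1-\bar x_j^2}=G_{A,j}\sqrt{\frac2{n_A(1-\bar x_j^2)}}.$$
The first expression is $O(\eta)$. The second has the sign of $G_{A,j}$ and absolute value at least $m^{-1/2}$. □
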